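# Large deviations of the spectral measure of random Helson matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how unlikely it is that the $n\times n$ Helson matrix $H_n$, generated by independent copies of a random variable $X$, violates the semi-circular law. A small fixed deviation has probability $\exp(-n^2/(\log n)^{\kappa+o(1)})$, where $\kappa=\log 4-1$ if $X$ is bounded with variance one, and $\kappa=\log 2$ if $X$ is standard Gaussian.

In the Gaussian case we also find a phase transition for the event $\|H_n\|\le\lambda\sqrt n$. Its exponent is $\kappa=\log4-1$ for $1<\lambda<2$ and $\kappa=0.1259\ldots$ for $0<\lambda<1$. For $1<\lambda<2$ we compute the second-order term and the conditional limit of the spectral measure. At $\lambda=\sqrt e$ this limit has even moments $p^p/(p+1)!$.

## 1. Introduction

A Helson matrix is a matrix whose $(i,j)$ entry depends only on the product $ij$. Such matrices represent Hankel forms on the Hardy space of Dirichlet series [10], and their equal entries are those of the multiplication table.

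Random additive Hankel matrices have a limiting spectral measure different from that of Wigner matrices [5]. In contrast, Qiu and Zhen [14] proved that random Helson matrices obey the semi-circular law $\gamma_{sc}$ almost surely, provided that the entries have variance one and a finite moment of order greater than two. The limit retains no trace of arithmetic.

For Wigner matrices with Gaussian or bounded entries, a small fixed deviation from $\gamma_{sc}$ has probability $\exp(-\Theta(n^2))$, by the work of Ben Arous and Guionnet [3] and of Guionnet and Zeitouni [9]. Heavier tails lower the speed, since a few large entries can then move the spectrum [4].

The corresponding question for Helson matrices does not seem to have been considered. A direct use of [9] loses the largest multiplicity in the table, a factor $\exp(O(\log n/\log\log n))$. We show that the true loss is a power of $\log n$, determined by the prime factors of the indices.

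### 1.1. Statement of the main results

Let $X_1,X_2,\ldots$ be independent copies of a real random variable $X$. Put
$$H_n=[X_{ij}]_{1\le i,j\le n},\qquad W=H_n/\sqrt n,\qquad L=\log\log n,$$
where the subscript $ij$ is a product. We write $\widehat\mu(W)$ for the empirical measure of the eigenvalues, $\|W\|$ for the operator norm, and $\Phi$ for the standard normal distribution function. The bounded Lipschitz metric is
$$d_{BL}(\mu,\nu)=\sup\Big\{\int f\,d\mu-\int f\,d\nu:\ \|f\|_\infty+\|f\|_{\rm Lip}\le1\Big\}.$$

**Theorem 1.1.** *Fix $0<\varepsilon<d_{BL}(\delta_0,\gamma_{sc})$. Then*
$$-\log\mathbb P\big[d_{BL}(\widehat\mu(W),\gamma_{sc})>\varepsilon\big]=\frac{n^2}{(\log n)^{\kappa}}\,e^{O(\sqrt L)},$$
*where $\kappa=\log4-1$ if $X$ is bounded with variance one, and $\kappa=\log2$ if $X$ is standard Gaussian.*

In the Gaussian case we identify the factor $e^{O(\sqrt L)}$ for two natural events. The first is an expansion of the spectrum.

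**Theorem 1.2.** *Let $X$ be standard Gaussian, and fix $\lambda>2$ and $0<\theta<1$. Then*
$$-\log\mathbb P\big[\widehat\mu(W)(\{|x|>\lambda\})\ge\theta\big]=\frac{n^2}{(\log n)^{\log2}}\,2^{(\Phi^{-1}(\theta)+o(1))\sqrt L}.$$

The second is a compression, which is much less likely. For $c\in\mathbb R$ define
$$u_0=1,\qquad u_{p+1}(x)=\sum_{q=0}^pu_{p-q}(x)\int_{-\infty}^{c-x}u_q\,d\Phi,\qquad U_p(c)=\int u_p\,d\Phi.\tag{1.1}$$
We shall see that there is a unique symmetric probability measure $\mu_c$ with $\int x^{2p}\,d\mu_c=U_p(c)$ for all $p$. Its edge $\Lambda(c)=\max\operatorname{supp}\mu_c$ defines an increasing homeomorphism $\Lambda:\mathbb R\to(1,2)$.

**Theorem 1.3.** *Let $X$ be standard Gaussian. Fix $1<\lambda<2$ and put $c=\Lambda^{-1}(\lambda)$. Then*
$$-\log\mathbb P\big[\|W\|\le\lambda\big]=\frac{n^2}{(\log n)^{\log4-1}}\,2^{-(c+o(1))\sqrt L}.$$
*Conditionally on $\|W\|\le\lambda$, the measure $\widehat\mu(W)$ converges weakly in probability to $\mu_c$.*

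Below $\lambda=1$ the exponent changes. Let
$$Q(x)=x\log x-x+1,\qquad \kappa_\infty=2Q\Big(\frac1{\log4}\Big)=1-\frac{1+\log\log2}{\log2}=0.0860\ldots.$$
For $\beta\in[1/\log4,1]$, let $\alpha(\beta)$ be the solution $\alpha\in(1/2,\beta]$ of
$$(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta=1.\tag{1.2}$$
The left side increases strictly in each variable, is less than $1$ at $(1/2,1)$, and equals $\beta\log 4$ at $(\beta,\beta)$. Hence $\alpha(\beta)$ is well defined and continuous. Equation (1.2) is equivalent to $Q(\alpha+\beta)=Q(\alpha)+Q(\beta)$.

For $0\le b\le\kappa_\infty/4$, take $\beta\in[1/\log 4,1]$ with $Q(\beta)=2b$ and set $\kappa(b)=Q(\alpha(\beta))+Q(\beta)$. For larger $b$ set $\kappa(b)=\kappa_\infty$. This function is continuous, and $\kappa(0)=0.1259\ldots$.

**Theorem 1.4.** *Let $X$ be standard Gaussian. Suppose that $\lambda_n=(\log n)^{-b+o(1)}$ with $b\ge0$, and that $\limsup\lambda_n<1$. Then*
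$$-\log\mathbb P\big[\|W\|\le\lambda_n\big]=\frac{n^2}{(\log n)^{\kappa(b)+o(1)}}.$$

### 1.2. Outline of the proofs

- **Step 1. Typical multiplicities (Lemma 3.1).** We sort the variables $X_k$ by the number of prime factors of $k$. Those above a threshold are few enough to be prescribed. Those below it are mostly repeated rarely enough for concentration to hold. The two bounds match.

- **Step 2. Largest multiplicities (Lemmas 3.3 and 3.4).** Gaussian variables can also be made large. By exchanging consecutive primes, we build a Helson matrix with few nonzero parameters and many large singular values. The Erdős–Hooley function shows that this construction is nearly optimal.

- **Step 3. The compressed matrix (Lemmas 4.1 and 4.2).** Deleting the variables above the threshold leaves the variance profile $\mathbf 1_{x+y\le c}$ in Erdős–Kac coordinates. Its spectral measure tends to $\mu_c$. We show that the conditioning forces the deleted part to be small.

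- **Step 4. Exceptional rows (Lemma 3.2).** When $\lambda<1$, every row must be shortened. The cost then comes from a thin set of rows whose indices have unusually few prime factors.

### 1.3. Discussion on some assumptions

1. **The type of estimate.** We do not prove a full large deviation principle. In Theorems 1.2 and 1.3, the costs for two values of $\theta$, or of $c$, already differ by an unbounded factor. No single speed gives them all a finite nonzero rate.

2. **The distribution of $X$.** Theorem 1.1 shows that the exponent is not universal even among sub-Gaussian variables. We do not treat other unbounded distributions.

3. **The value $\lambda=1$.** Monotonicity places the cost between those in Theorems 1.3 and 1.4. We do not determine its exponent.

## 2. Preliminaries

Throughout, $n$ is large, $[n]=\{1,\ldots,n\}$ and $\operatorname{tr}=\frac1n\operatorname{Tr}$. We write $f\ll g$ for $f=O(g)$. Constants may depend on fixed parameters.

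Let $A_n=\{ij:i,j\in[n]\}$, and let $m(k)$ count the pairs in $[n]^2$ with product $k$. Let $E_k$ be the matrix with entries $\mathbf 1_{ij=k}$. For $K\subset A_n$ put
$$W_K=n^{-1/2}\sum_{k\in K}X_kE_k.$$
The divisor function satisfies $m(k)\le d(k)\le n^{o(1)}$ uniformly for $k\le n^2$. Since multiplication is injective in each variable,
$$\sum_{k\in K}E_k\operatorname{diag}(g_i)E_k=\operatorname{diag}\Big(\sum_{j\in[n]:\,ij\in K}g_j\Big).\tag{2.1}$$

### 2.1. Perturbation and concentration

For real symmetric $A,B$ we use the standard inequalities
$$\operatorname{tr}(f(A)-f(B))^2\le\|f\|_{\rm Lip}^2\operatorname{tr}(A-B)^2,\qquad|\operatorname{tr}f(A)-\operatorname{tr}f(B)|\le\frac{\|f'\|_{1}}n\operatorname{rank}(A-B).\tag{2.2}$$
The first implies $d_{BL}(\widehat\mu(A),\widehat\mu(B))^2\le\operatorname{tr}(A-B)^2$. Also, the numbers of singular values of $A$ and $B$ above a given level differ by at most $\operatorname{rank}(A-B)$.

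Let $V$ be obtained from $W$ by setting a deterministic symmetric set of entries to zero. We say that $V$ has *multiplicity at most $M$* if each $X_k$ survives in at most $M$ entries. For deterministic $B$, the quantity $\operatorname{tr}Bf(V)$ is then a Lipschitz function of $(X_k)$ with constant $\|B\|\|f\|_{\rm Lip}\sqrt M/n$. For Gaussian $X$ this gives
$$\mathbb P\big[|\operatorname{tr}Bf(V)-\mathbb E\operatorname{tr}Bf(V)|>\eta\big]\le C\exp\Big(-\frac{n^2}{CM}\Big),\tag{2.3}$$
where $C$ depends only on $f$, $\eta$ and a bound for $\|B\|$.

For bounded $X$, (2.3) holds with $B=\mathrm{Id}$ and $f\in C_c^2(\mathbb R)$, and $C$ depends also on $\|X\|_\infty$. Indeed, $f$ is a difference of convex Lipschitz functions, so Talagrand's inequality applies as in [9].

### 2.2. Gaussian inequalities

Let $G$ be a centered Gaussian vector, and let $\mathcal C,\mathcal C'$ be closed symmetric convex sets. Anderson's inequality and Royen's correlation inequality [15] state that
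$$\mathbb P[G+v\in\mathcal C]\le\mathbb P[G\in\mathcal C],\qquad\mathbb P[G\in\mathcal C\cap\mathcal C']\ge\mathbb P[G\in\mathcal C]\,\mathbb P[G\in\mathcal C'].$$
If $G$ is standard, then also
$$\mathbb P[G-v\in\mathcal C]\ge e^{-|v|^2/2}\,\mathbb P[G\in\mathcal C].\tag{2.4}$$

### 2.3. The norm of a partial Helson matrix

In this subsection $X$ is standard Gaussian. Let $Y=\sum X_kB_k$ with symmetric $n\times n$ matrices $B_k$, and let $\operatorname{Cov}(Y)$ be the covariance matrix of its entries. The theorem of Bandeira, Boedihardjo and van Handel, together with Lehner's formula [1, Theorem 1.2 and Lemma 2.4], gives for every positive definite $Z$
$$\mathbb E\|Y\|\le\Big\|Z^{-1}+\sum_kB_kZB_k\Big\|+C\|\operatorname{Cov}(Y)\|^{1/4}\|\mathbb EY^2\|^{1/4}(\log n)^{3/4}.$$
For $Y=W_K$ we have $\|\operatorname{Cov}(Y)\|\le\max_k m(k)/n$ and $\|\mathbb EY^2\|\le1$. Hence, by (2.1), for all $g_1,\ldots,g_n>0$,
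$$\mathbb E\|W_K\|\le\max_i\Big(\frac1{g_i}+\frac1n\sum_{j\in[n]:\,ij\in K}g_j\Big)+O(n^{-1/5}).\tag{2.5}$$
In particular $\mathbb E\|W_K\|\le2+o(1)$. The norm is an $n^{-1/2+o(1)}$-Lipschitz function of $(X_k)$, so all moments of $\|W_K\|-\mathbb E\|W_K\|$ tend to zero.

**Lemma 2.1.** *For $K\subset A_n$ and $0<\eta\le1$, we have $\mathbb P[\|W_K\|\le\eta]\ge\frac12(\eta/20)^{|K|}$.*

*Proof.* The event that $|X_k|\le\eta/8$ for all $k\in K$ has probability at least $(\eta/20)^{|K|}$. Given this event, the variables remain independent and symmetric. By the contraction principle and the comparison of signs with Gaussians [12, §4.2], the conditional expectation of $\|W_K\|$ is at most $\frac\eta8\sqrt{\pi/2}\,\mathbb E\|W_K\|\le\eta/2$. Markov's inequality finishes the proof. ∎

### 2.4. Prime factors and divisors

Let $\Omega(i)$ count the **odd** prime factors of $i$ with multiplicity, and let $\Omega(i,t)$ count those not exceeding $t$. Put
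$$\ell(t)=\sum_{p\le t}\frac1p=\log\log(3t)+O(1),\qquad\xi_i=\frac{\Omega(i)-L}{\sqrt L}.$$
We use the following facts.

**(N1)** If $f$ is completely multiplicative, $f(2)=1$ and $0\le f(p)\le2$, then uniformly for $x\ge1$,
$$\sum_{i\le x}f(i)\ll x\exp\Big(\sum_{p\le x}\frac{f(p)-1}p\Big)$$
[17, Theorem III.3.5]. For fixed $0<\alpha\le1$, we also have $\sum_{i\le n}\alpha^{\Omega(i)}\gg ne^{(\alpha-1)L}$ [17, Chapter II.6].

**(N2)** The empirical distribution functions of $\xi_i$ and of $(\log_2d(i)-L)/\sqrt L$, for $i\in[n]$, converge uniformly to $\Phi$. Here $\log_2$ is the logarithm to base two. This is the Erdős–Kac theorem, since $\Omega$ and $\log_2d$ differ from the number of distinct prime factors by $O(1)$ on average.

**(N3)** The Erdős–Hooley function $\Delta(i)=\max_{u>0}\#\{a\mid i:u<a\le eu\}$ satisfies $\sum_{i\le n}\Delta(i)\ll nL^{11/4}$ [11, Theorem 1].

**(N4)** $|A_n|\ll n^2(\log n)^{-\kappa_\infty}$ [7, Corollary 3].

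## 3. Some combinatorics on the multiplication table

### 3.1. The equation $ij=i'j'$

The exponent $\log4-1$ occurs in the theorem of Pomerance and Sárközy on products of dense sets [13], extended by Xu and Zhou [18]. The parametrization and the weights used below are standard tools in that subject.

Every solution of $ij=i'j'$ in $[n]^4$ can be written as
$$i=gr,\qquad j=hs,\qquad i'=gs,\qquad j'=hr.$$
Taking the least power of two $R\ge\max(r,s)$ places $(g,h,r,s)$ in the box
$$r,s\le R,\qquad g,h\le2n/R.\tag{3.1}$$
Let $t=\min(R,2n/R)$ be its short side. The value of $\ell$ at its long side is $L+O(1)$. Summing over powers of two $R\le2n$, we have
$$\sum_Re^{-\ell(t)}\ll L.\tag{3.2}$$

For $c\in\mathbb R$ define
$$K_c=\{k\in A_n:\Omega(k)\le2L+c\sqrt L\},\qquad N_c=\frac{n^2}{(\log n)^{\log4-1}}\,2^{-c\sqrt L}.$$
Then $ij\in K_c$ exactly when $\xi_i+\xi_j\le c$. By (N2), this holds for a proportion $\Phi(c/\sqrt2)+o(1)$ of all pairs.

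**Lemma 3.1.** *We have $|A_n\setminus K_c|\ll N_c$. Moreover, there is $K_c'\subset K_c$ such that*
$$\sum_{k\in K_c\setminus K_c'}m(k)\ll\frac{n^2}L,\qquad\max_{k\in K_c'}m(k)\le\frac{L^2n^2}{N_c}.$$

*Proof.* The first claim follows from $\sum_{k\le n^2}2^{\Omega(k)}\ll n^2\log n$, which is a case of (N1). Next, apply (N1) to each of the four variables in (3.1). By (3.2),
$$\sum_km(k)^22^{-\Omega(k)}\le\sum_R\sum_{g,h,r,s}2^{-\Omega(ghrs)}\ll\sum_Rn^2e^{-\ell(t)-L}\ll\frac{n^2L}{\log n}.$$
Thus the integers $k$ with $m(k)>L^22^{\Omega(k)}/\log n$ have total multiplicity $O(n^2/L)$. Removing them from $K_c$ gives $K_c'$. ∎

### 3.2. Integers with few prime factors

For $1/2\le\alpha\le1$ let
$$\mathcal R_\alpha=\{i\in[n]:|\Omega(i,t)-\alpha\ell(t)|\le L^{2/3}\text{ for all }1\le t\le n\}.$$
Ford [8] proved sharper bounds for similar sets in the symmetric case $\alpha=\beta=1/\log4$ of the next lemma.

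**Lemma 3.2.** *Fix $\alpha,\beta\in[1/2,1]$.*

1. *We have $|\mathcal R_\alpha|\ge ne^{-Q(\alpha)L-O(L^{2/3})}$ and $|\mathcal R_1|=(1-o(1))n$.*
2. *If (1.2) holds, the number of solutions of $ij=i'j'$ with $i,i'\in\mathcal R_\alpha$ and $j,j'\in\mathcal R_\beta$ is at most $n^2e^{-(Q(\alpha)+Q(\beta))L+O(L^{2/3})}$.*

*Proof.* (1) Let $\nu$ be the probability measure on $[n]$ proportional to $\alpha^{\Omega(i)}$. For $v=\pm L^{-1/2}$ and $1\le t\le n$, (N1) gives
$$\int e^{v(\Omega(i,t)-\alpha\ell(t))}\,d\nu(i)\ll e^{\alpha(e^v-1-v)\ell(t)}\ll1.$$
So the event $|\Omega(i,t)-\alpha\ell(t)|>L^{2/3}-1$ has $\nu$-measure $O(e^{-L^{1/6}})$. Apply this at $O(L)$ points from $1$ to $n$ whose consecutive values of $\ell$ differ by at most one. Monotonicity in $t$ then gives $\nu(\mathcal R_\alpha)=1-o(1)$. On $\mathcal R_\alpha$ we have $\nu(\{i\})\le n^{-1}e^{Q(\alpha)L+O(L^{2/3})}$, and for $\alpha=1$ the measure $\nu$ is uniform. Both claims follow.

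(2) Fix a box (3.1) and put $\tau=\ell(t)$. With $x=\alpha/\sqrt{\alpha+\beta}$ and $y=\beta/\sqrt{\alpha+\beta}$, give each point of the box the weight
$$w=x^{\Omega(ii',t)}\,y^{\Omega(jj',t)}\,\alpha^{\Omega(i)-\Omega(i,t)}\,\beta^{\Omega(j)-\Omega(j,t)}.$$
This is a product of completely multiplicative functions of $g,h,r,s$. Their values are $x^2,y^2,xy,xy$ at odd primes up to $t$, and $\alpha,\beta,\alpha,\beta$ at larger odd primes. The long variables are either $g,h$ or $r,s$. In both cases (N1) gives
$$\sum w\ll n^2\exp\big(((x+y)^2-4)\tau+(\alpha+\beta-2)(L-\tau)\big)=n^2e^{(\alpha+\beta-2)L-2\tau}.$$
For each solution that we are counting,
$$\begin{aligned}\log w&=2\tau(\alpha\log x+\beta\log y)+(L-\tau)(\alpha\log\alpha+\beta\log\beta)+O(L^{2/3})\\&=L(\alpha\log\alpha+\beta\log\beta)-\tau+O(L^{2/3}),\end{aligned}$$
where the second equality is (1.2). The box therefore contains at most $n^2e^{-(Q(\alpha)+Q(\beta))L-\tau+O(L^{2/3})}$ such solutions. Now sum over $R$ using (3.2). ∎

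### 3.3. The largest multiplicities between typical indices

Put
$$T=\{i\in[n]:i>n/L,\ \Delta(i)\le L^3\},\qquad M_z=2^{L+z\sqrt L}.$$
By (N3), $|T|=(1-o(1))n$. Let $m_T(k)$ count the pairs in $T^2$ with product $k$.

**Lemma 3.3.** *For $i,j\in T$ we have $m_T(ij)\le L^4\min(d(i),d(j))$.*

*Proof.* A divisor of $ij$ lying in $T$ has the form $aa'$, where $a\mid i$, $a'\mid j$ and $n/(aL)<a'\le n/a$. There are at most $d(i)\Delta(j)\lceil\log L\rceil\le L^4d(i)$ such pairs. The roles of $i$ and $j$ may be exchanged. ∎

The next lemma shows that, in a spectral sense, this bound is nearly attained on all rows at once.

**Lemma 3.4.** *Fix $z\in\mathbb R$. There are real numbers $(a_k)_{k\in A_n}$ with $\sum a_k^2\le Ln/M_z$ such that the Helson matrix $[a_{ij}]_{i,j\le n}$ has at least $(1-\Phi(z)-o(1))n$ singular values not smaller than $e^{-L^{1/4}}$.*

*Proof.* **Pairing the primes.** Let $q_1<q_2<\cdots$ be the primes exceeding $L$. Partition the primes into the blocks $\{q_1,q_2\},\{q_3,q_4\},\ldots$ and the singletons $\{p\}$ with $p\le L$. Let $\sigma$ be the completely multiplicative involution of $\mathbb N$ that exchanges the primes in each pair and fixes the other primes.

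Let $\mathbf e(i)$ be the vector that counts the prime factors of $i$ in each block, with multiplicity. Put $\mathcal O(i)=\{i':\mathbf e(i')=\mathbf e(i)\}$. The integer $i\sigma(i)$ depends only on $\mathbf e(i)$, and $\mathbf e(i\sigma(i))=2\mathbf e(i)$.

We claim that all but $o(n)$ integers $i\le n$ satisfy
$$\mathcal O(i)\subset[n],\qquad|\mathcal O(i)|\ge d(i)/L.\tag{3.3}$$
For $i'\in\mathcal O(i)$ we have $|\log(i'/i)|\le\psi(i):=\sum_{p^v\|i}v\,|\log(\sigma(p)/p)|$. Since $q_{r+1}\le2q_r$, the mean of $\psi$ over $[n]$ is at most
$$2\sum_r\frac{\log(q_{r+1}/q_r)}{q_r-1}\ll\sum_r\Big(\frac1{q_r}-\frac1{q_{r+1}}\Big)\le\frac1L.$$
Hence almost all $i$ satisfy $\psi(i)\le L^{-1/2}\le\log(n/i)$, which gives the inclusion in (3.3).

Only $O(n/L)$ integers $i\le n$ have two or more prime factors, counted with multiplicity, from the same pair. For any other $i$ we have $|\mathcal O(i)|=d(i)/d_0(i)$, where $d_0(i)$ counts the divisors composed of primes at most $L$. The mean of $d_0$ is at most $\prod_{p\le L}(1-1/p)^{-1}\ll\log L$. So $d_0(i)\le L$ for almost all $i$, and the claim follows.

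Let $T'$ be the set of $i\in T$ satisfying (3.3), and put
$$I=\{i\in T':\sigma(i)\in T',\ d(i)>M_z\},\qquad K=\{i\sigma(i):i\in I\}.$$
The map $\sigma$ preserves $d$ and injects $T'$ into $[n]$. Hence $\sigma(I)=I$, and $|I|=(1-\Phi(z)+o(1))n$ by (N2).

For each $k\in K$ choose $i_k\in I$ with $k=i_k\sigma(i_k)$. The classes $\mathcal O(i_k)$ are disjoint subsets of $[n]$, so $\sum_kd(i_k)\le Ln$. With Lemma 3.3, this gives
$$|K|\le Ln/M_z,\qquad\sum_{k\in K}m_T(k)\le L^5n.\tag{3.4}$$

**A large determinant.** Set $a_k=0$ outside $K$, and let $A=[a_{ij}]_{i,j\in I}$. Then $\det A$ is a homogeneous polynomial of degree $|I|$ in $(a_k)_{k\in K}$. We claim that the monomial $\prod_{i\in I}a_{i\sigma(i)}$ has coefficient $\pm1$.

Suppose that a permutation $\pi$ of $I$ produces this monomial. The multisets $\{i\pi(i)\}$ and $\{i\sigma(i)\}$ coincide, so
$$\sum_{i\in I}|\mathbf e(i)+\mathbf e(\pi(i))|^2=4\sum_{i\in I}|\mathbf e(i)|^2.$$
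The parallelogram identity forces $\mathbf e(\pi(i))=\mathbf e(i)$ for every $i$. The only element of $K$ with vector $2\mathbf e(i)$ is $i\sigma(i)$. Thus $\pi=\sigma$, as claimed.

Substitute $a_k=\cos\vartheta_k$. By homogeneity, the Fourier coefficient of $\det A$ at the exponent vector of this monomial is $\pm2^{-|I|}$. We can therefore choose $a_k\in[-1,1]$ with $|\det A|\ge2^{-n}$. By (3.4), $\sum a_k^2\le Ln/M_z$.

**Singular values.** By (3.4), the singular values $s_r$ of $A$ satisfy $\sum s_r^2\le L^5n$. Concavity gives
$$\sum_r\log^+s_r\le\frac12\sum_r\log(1+s_r^2)\le\frac n2\log(1+L^5).$$
The determinant bound now yields $\sum_r\log^+(1/s_r)\ll n\log L$. So only $o(n)$ singular values of $A$ are smaller than $e^{-L^{1/4}}$. The singular values of the full matrix dominate those of its submatrix $A$. ∎

## 4. Proofs of Theorems

In this section $X$ is standard Gaussian, except in the bounded case of Theorem 1.1.

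### 4.1. Deviations of the spectral measure

For $z\in\mathbb R$ let $K=\{k\in A_n:m_T(k)\le L^4M_z\}$. Let $V_z$ be $W_K$ with the rows and columns outside $T$ set to zero. It has multiplicity at most $L^4M_z$, and $\|V_z\|\le\|W_K\|$.

By Lemma 3.3, the matrices $W$ and $V_z$ agree at $(i,j)\in T^2$ unless both $d(i)$ and $d(j)$ exceed $M_z$. Consequently
$$\operatorname{rank}(W-V_z)\le(1-\Phi(z)+o(1))n.\tag{4.1}$$

*Proof of Theorem 1.2.* Let $P_n$ be the probability in the theorem. First take $z$ with $1-\Phi(z)<\theta$, and put $f(x)=(|x|-2)_+$. By (4.1), the event implies
$$\operatorname{tr}f(V_z)\ge(\lambda-2)(\theta-1+\Phi(z))-o(1).$$
On the other hand, $\mathbb E\operatorname{tr}f(V_z)=o(1)$ by §2.3. Thus (2.3) gives $-\log P_n\gg n^2/(L^4M_z)$.

Next take $z$ with $1-\Phi(z)>\theta$. With $a_k$ from Lemma 3.4, put $v_k=(\lambda+4)e^{L^{1/4}}\sqrt n\,a_k$. If
$$\Big\|W-n^{-1/2}\sum_kv_kE_k\Big\|\le3,$$
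then at least $\theta n$ singular values of $W$ exceed $\lambda$. By (2.4), this inequality has probability at least $e^{-|v|^2/2}\,\mathbb P[\|W\|\le3]$. Hence $-\log P_n\ll Le^{2L^{1/4}}n^2/M_z$.

Letting $z$ tend to $-\Phi^{-1}(\theta)$ from either side proves the theorem. ∎

*Proof of Theorem 1.1.* **Upper bounds on the probability.** There are $\eta>0$ and finitely many $f_r\in C_c^2(\mathbb R)$ with the following property: every probability measure $\mu$ with $d_{BL}(\mu,\gamma_{sc})>\varepsilon$ satisfies $|\int f_r\,d\mu-\int f_r\,d\gamma_{sc}|>4\eta$ for some $r$. By [14, Theorem 1.1], $\mathbb E\operatorname{tr}f_r(W)\to\int f_r\,d\gamma_{sc}$.

Suppose that $V$ has multiplicity at most $M$, and that $|\operatorname{tr}f_r(W)-\operatorname{tr}f_r(V)|\le\eta$ almost surely for all $r$. The deviation then forces some $\operatorname{tr}f_r(V)$ to differ from its mean by more than $\eta$. By (2.3), its probability is at most $C\exp(-n^2/(CM))$.

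For Gaussian $X$, take $V=V_z$ with a large fixed $z$, and use (2.2) and (4.1). Here $M=L^4M_z$. For bounded $X$, take $V=W_{K_c'}$ with a large fixed $c$. By Lemma 3.1 we may take $M=L^2n^2/N_c$, and (2.2) applies because
$$\operatorname{tr}(W-V)^2\le\|X\|_\infty^2\big(1-\Phi(c/\sqrt2)\big)+o(1).$$

**Lower bounds on the probability.** Let $X$ be bounded, and let $x_0$ be a point of its support. For fixed $\eta>0$ and $c$, the event that $|X_k-x_0|\le\eta$ for all $k\in A_n\setminus K_c$ has probability at least $e^{-CN_c}$. Let $W_0$ be the matrix with all entries $x_0/\sqrt n$, which has rank at most one. On this event,
$$\operatorname{tr}(W-W_0)^2\le\eta^2+4\|X\|_\infty^2\Phi(c/\sqrt2)+o(1).$$
For small $\eta$ and very negative $c$, this places $\widehat\mu(W)$ so close to $\delta_0$ that its distance from $\gamma_{sc}$ exceeds $\varepsilon$.

For Gaussian $X$, use Theorem 1.2 with $\lambda=20$ and $\theta=0.9$. Test against the function equal to $-0.9$ on $[-2,2]$, equal to $0.9$ for $|x|\ge20$, and linear in between. It shows that the event of that theorem implies $d_{BL}(\widehat\mu(W),\gamma_{sc})>1\ge d_{BL}(\delta_0,\gamma_{sc})$. ∎

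### 4.2. Moments of the truncated matrix

The recursion (1.1) is the usual one for independent entries with a variance profile [16]. The next lemma shows that the repeated entries do not alter it. The treatment of crossings adapts the reduction of words in [14].

**Lemma 4.1.** *Fix $c$ and $p$, and let $K$ be $K_c$ or $K_c'$. Then $\mathbb EW_K^{2p+1}=0$, and uniformly over deterministic $B$ with $\|B\|\le1$,*
$$\mathbb E\operatorname{tr}(BW_K^{2p})=\frac1n\sum_iB_{ii}\,u_p(\xi_i)+o(1).$$

*Proof.* The odd moments vanish by symmetry. Wick's formula gives $\mathbb EW_K^{2p}=\sum_\pi Y_\pi$, summed over the pairings $\pi$ of $[2p]$. Here $n^pY_\pi(i_0,i_{2p})$ counts the paths $(i_0,\ldots,i_{2p})$ with
$$i_{s-1}i_s=i_{t-1}i_t\in K\qquad\text{for all }\{s,t\}\in\pi.$$

Suppose that $\pi$ has a crossing. To bound a row sum of $Y_\pi$, we fix $i_0$ and drop the restriction to $K$. A pair $\{s,s+1\}$ forces $i_{s-1}=i_{s+1}$ and leaves $i_s$ free, so deleting it does not change the normalized count. We may therefore assume that $\pi$ has no such pair.

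Choose $i_1,i_2,\ldots$ in order. There are at most $n$ choices at a position that opens a pair, and at most one at a position that closes a pair. Let $t$ be the first closing position. Its partner $s$ satisfies $s\le t-2$, and $t-1$ is an opening position. Since $i_{t-1}$ divides the already chosen number $i_{s-1}i_s$, it has only $n^{o(1)}$ possible values. So the row sums of $Y_\pi$ are at most $n^{-1+o(1)}$. Reversing the paths gives the same bound for column sums, and hence $\|Y_\pi\|=o(1)$.

Now classify the noncrossing pairings by the partner of the first position. By (2.1), their sum is $\operatorname{diag}(v_p(i))$, where $v_0=1$ and
$$v_{p+1}(i)=\sum_{q=0}^pv_{p-q}(i)\,\frac1n\sum_{j\in[n]:\,ij\in K}v_q(j).$$
Both $v_p$ and $u_p$ are bounded by the Catalan number $C_p\le4^p$, and $u_p$ is nonincreasing. Hence (N2) and induction give $\frac1n\sum_i|v_p(i)-u_p(\xi_i)|\to0$ for $K=K_c$. Passing to $K_c'$ removes only $o(n^2)$ pairs $(i,j)$, so the same induction applies. ∎

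Taking $B=\mathrm{Id}$ shows that $\mu_c$ exists and is supported in $[-2,2]$. Its moments are continuous and nondecreasing in $c$, so $\mu_c$ is weakly continuous in $c$. Moreover,
$$\Lambda(c)=\sup_{p\ge1}U_p(c)^{1/(2p)},\qquad\Lambda(c)^2=\lim_{p\to\infty}\frac{U_{p+1}(c)}{U_p(c)}.\tag{4.2}$$
Since $u_{p-1}$ is nonincreasing, (1.1) also gives, for $p\ge1$,
$$u_p(x)\ge\int_{-\infty}^{c-x}u_{p-1}\,d\Phi\ge\Phi(c-x)\,U_{p-1}(c)\ge\tfrac14\Phi(c-x)\,U_p(c).\tag{4.3}$$

**Lemma 4.2.** *We have $\mathbb E\|W_{K_c}\|\le\Lambda(c)+o(1)$. The map $\Lambda$ is an increasing homeomorphism from $\mathbb R$ onto $(1,2)$.*

*Proof.* **The norm bound.** For $z>\Lambda(c)$ put $g(x)=\sum_pu_p(x)z^{-2p-1}$ and $G(z)=\int g\,d\Phi<\infty$. The function $g$ is nonincreasing and integrable, hence finite everywhere. By (1.1),
$$\frac1{g(x)}+\int_{-\infty}^{c-x}g\,d\Phi=z.\tag{4.4}$$
Letting $x\to-\infty$ gives $G(z)\le z$. Since also $G(z)\ge1/z$, we have $\Lambda(c)\ge1$.

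For $\Lambda(c)<z'<z$ we get $G(z)\le G(z')\le z'$. Thus $g\le1/(z-z')$ is bounded. Apply (2.5) with $g_i=g(\xi_i)$. By (N2), monotonicity and (4.4), its right side is $z+o(1)$. Letting $z\downarrow\Lambda(c)$ proves the bound.

**Continuity and limits.** Suppose that a bounded positive function $\tilde g$ and a number $z>0$ satisfy (4.4) with $\le$ in place of equality. By induction, every partial sum of $\sum_pu_pz^{-2p-1}$ is at most $\tilde g$. Therefore $\Lambda(c)\le z$.

For $c'>c$, the function $g$ above satisfies this inequality with parameters $c'$ and $z+(c'-c)\|g\|_\infty$. So $\Lambda$ is right-continuous. By (4.2) it is nondecreasing and lower semicontinuous, so it is also left-continuous.

As $c\to\infty$ we have $U_p(c)\to C_p$, whence $\Lambda(c)\to2$. For the other limit put $\rho=\Phi(c/2)$. Take $\tilde g=\rho^{-1/2}$ on $(-\infty,c/2]$ and $\tilde g=1$ elsewhere. This gives $\Lambda(c)\le1+2\sqrt\rho$, so $\Lambda(c)\to1$ as $c\to-\infty$.

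**Strict monotonicity.** Let $c<c'$, $S=W_{K_c}$ and $Y=W_{K_{c'}}$. Take expectations in $\operatorname{tr}(Y^2S^{2p})\le\|Y\|^2\operatorname{tr}S^{2p}$. The matrix $Y-S$ is centered and independent of $S$. By (2.1), Lemma 4.1, the norm bound and the concentration of $\|Y\|$, we obtain
$$U_{p+1}(c)+\int\big(\Phi(c'-x)-\Phi(c-x)\big)u_p(x)\,d\Phi(x)\le\Lambda(c')^2U_p(c).$$
Divide by $U_p(c)$, use (4.3), and let $p\to\infty$. This gives
$$\Lambda(c')^2-\Lambda(c)^2\ge\frac14\int\big(\Phi(c'-x)-\Phi(c-x)\big)\Phi(c-x)\,d\Phi(x)>0.\qquad∎$$

### 4.3. Compression to a level between one and two

**Lemma 4.3.** *Fix $c\in\mathbb R$, $q\in\mathbb N$ and $\eta>0$, and let $S=W_{K_c'}$. Put $u_{q/2}=0$ for odd $q$. Uniformly over deterministic $B$ with $\|B\|\le25$,*
$$\mathbb P\Big[\|S\|\le3,\ \Big|\operatorname{tr}(BS^q)-\frac1n\sum_iB_{ii}u_{q/2}(\xi_i)\Big|>\eta\Big]\le C\exp\Big(-\frac{N_c}{CL^2}\Big).$$

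*Proof.* Let $f(x)=\max(-3,\min(x,3))^q$. By Cauchy–Schwarz,
$$\mathbb E|\operatorname{tr}B(S^q-f(S))|\le25\,(\mathbb E\operatorname{tr}S^{2q})^{1/2}\,\mathbb P[\|S\|>3]^{1/2}=o(1).$$
Now apply (2.3) to $f$, with the multiplicity from Lemma 3.1 and the mean from Lemma 4.1. ∎

*Proof of Theorem 1.3.* Write $\mathcal E=\{\|W\|\le\lambda\}$.

**The probability.** For $c'<c$, put $\eta=(\lambda-\Lambda(c'))/2>0$. By Lemma 4.2, the event $\|W_{K_{c'}}\|\le\lambda-\eta$ has probability tending to one. By Lemmas 2.1 and 3.1, the independent event $\|W_{A_n\setminus K_{c'}}\|\le\eta$ has probability at least $e^{-CN_{c'}}$. Hence $-\log\mathbb P[\mathcal E]\ll N_{c'}$.

For $c'>c$, let $S=W_{K'_{c'}}$. Conditioning on $W-S$ and using Anderson's inequality gives $\mathbb P[\mathcal E]\le\mathbb P[\|S\|\le\lambda]$. Since $\Lambda(c')>\lambda$, there is $p$ with $U_p(c')>\lambda^{2p}$. Lemma 4.3 with $B=\mathrm{Id}$ and $q=2p$ gives $-\log\mathbb P[\mathcal E]\gg N_{c'}/L^2$. Letting $c'\to c$ from both sides proves the first assertion.

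**The conditional limit.** Fix $c'<c$, and put $S=W_{K'_{c'}}$ and $D=W-S$. From now on, $u_p$ and $U_p$ refer to $c'$. By Royen's inequality,
$$\mathbb P\big[\|S\|\le3\mid\mathcal E\big]\ge\mathbb P\big[\|S\|\le3\big]\to1.$$
On $\mathcal E\cap\{\|S\|\le3\}$ we also have $\|D\|\le5$.

Under $\mathbb P$, the matrices $S$ and $D$ are independent. For each value of $D$ with $\|D\|\le5$, we may therefore apply Lemma 4.3 with $B=\mathrm{Id}$, $D$ or $D^2$. The first assertion gives $-\log\mathbb P[\mathcal E]=o(N_{c'}/L^2)$. So the exceptional events in that lemma still have probability $o(1)$ after conditioning on $\mathcal E$.

It follows that $\widehat\mu(S)\to\mu_{c'}$ in conditional probability. It also follows that, with an error tending to zero in conditional probability,
$$\begin{aligned}\operatorname{tr}(W^2S^{2p})&=\operatorname{tr}S^{2p+2}+2\operatorname{tr}(DS^{2p+1})+\operatorname{tr}(D^2S^{2p})\\&=U_{p+1}+\frac1n\sum_i(D^2)_{ii}\,u_p(\xi_i)+o(1).\end{aligned}$$
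On $\mathcal E$, the left side is at most $\lambda^2\operatorname{tr}S^{2p}=\lambda^2U_p+o(1)$. Fix $x\in\mathbb R$. Using (4.3) when $\xi_i\le x$, and $(D^2)_{ii}\le25$ otherwise, we obtain
$$\operatorname{tr}D^2\le25(1-\Phi(x))+\frac4{\Phi(c'-x)}\Big(\lambda^2-\frac{U_{p+1}}{U_p}\Big)+o(1).$$
Choose $x$ large, then $c'$ close to $c$, and then $p$ large. By (4.2) and the continuity of $\Lambda$, the right side becomes arbitrarily small. Finally,
$$d_{BL}(\widehat\mu(W),\mu_c)\le(\operatorname{tr}D^2)^{1/2}+d_{BL}(\widehat\mu(S),\mu_{c'})+d_{BL}(\mu_{c'},\mu_c),$$
which proves the conditional convergence. ∎

### 4.4. Compression to a level below one

*Proof of Theorem 1.4.* Write $P_n=\mathbb P[\|W\|\le\lambda_n]$.

**Upper bound on $P_n$.** If $b=0$, take $\beta=1$. Otherwise take any $\beta\in[1/\log4,1]$ with $Q(\beta)<2b$. Let $\alpha=\alpha(\beta)$. By Lemma 3.2(1), there is $\eta>0$ such that $\lambda_n^2n\le(1-\eta)|\mathcal R_\beta|$ for large $n$. Consider
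$$Y=\sum_{i\in\mathcal R_\alpha}\sum_{j\in\mathcal R_\beta}X_{ij}^2=\sum_kr(k)X_k^2,$$
where $r(k)$ counts the pairs in $\mathcal R_\alpha\times\mathcal R_\beta$ with product $k$.

If $\|W\|\le\lambda_n$, every row of $H_n$ has squared length at most $\lambda_n^2n$. Hence $Y\le(1-\eta)\mathbb EY$. Since $\mathbb Ee^{-s(X^2-1)}\le e^{s^2}$ for $s\ge0$, Chernoff's bound and Lemma 3.2 give
$$-\log P_n\ge\frac{\eta^2|\mathcal R_\alpha|^2|\mathcal R_\beta|^2}{4\sum_kr(k)^2}\ge n^2e^{-(Q(\alpha)+Q(\beta))L-O(L^{2/3})}.$$
We can choose $\beta$ so that $Q(\alpha)+Q(\beta)$ is arbitrarily close to $\kappa(b)$.

**Lower bound on $P_n$.** Note that $\log(1/\lambda_n)=O(L)$. If $b\ge\kappa_\infty/4$, Lemma 2.1 with $K=A_n$ and (N4) give the result.

If $b<\kappa_\infty/4$, take $\beta\in(1/\log4,1)$ with $Q(\beta)>2b$, and let $\alpha=\alpha(\beta)$. Put
$$J=\{j\in[n]:\Omega(j)<\beta L\},\qquad K=\{ij:i\in[n],\ j\in[n]\setminus J\}.$$
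By (N1),
$$|J|\le\beta^{-\beta L}\sum_{j\le n}\beta^{\Omega(j)}\ll ne^{-Q(\beta)L}=o(\lambda_n^2n).$$
The matrix $W-W_K$ is supported on $J\times J$. So (2.5) with $g_i=\sqrt{n/|J|}$ gives $\mathbb E\|W-W_K\|=o(\lambda_n)$. By independence and Lemma 2.1 with $\eta=\lambda_n/2$, we get $-\log P_n\ll L|K|$.

It remains to count $K$. Since $1<\alpha+\beta\le2$, (N1) with $f=(\alpha+\beta)^\Omega$ shows that $O(n^2e^{-Q(\alpha+\beta)L})$ integers $k\le n^2$ have $\Omega(k)>(\alpha+\beta)L$. Every other element of $K$ is a product $ij$ with $\Omega(ij)\le(\alpha+\beta)L$ and $\Omega(j)\ge\beta L$. Since $\alpha\le\beta\le1$, such a pair satisfies
$$\alpha^{\Omega(i)}\beta^{\Omega(j)}=\alpha^{\Omega(ij)}(\beta/\alpha)^{\Omega(j)}\ge\alpha^{\alpha L}\beta^{\beta L}.$$
By (N1), there are $O(n^2e^{-(Q(\alpha)+Q(\beta))L})$ such pairs. The two exponents agree by (1.2). Letting $Q(\beta)$ decrease to $2b$ completes the proof. ∎

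## 5. Examples for some specific levels

At one level the second-order term in Theorem 1.3 vanishes and the conditional limit is explicit.

**Corollary 5.1.** *Let $X$ be standard Gaussian. Then*
$$-\log\mathbb P\big[\|H_n\|\le\sqrt{en}\,\big]=\frac{n^2}{(\log n)^{\log4-1}}\,e^{o(\sqrt L)}.$$
*Conditionally on this event, $\widehat\mu(W)$ converges weakly in probability to the symmetric measure whose moment of order $2p$ is $p^p/(p+1)!$.*

*Proof.* Take $c=0$ and change variables to $s=\Phi(x)$. By (1.1), the series $F(s)=\sum_pu_pw^p$ is the unique formal power series satisfying
$$F(s)=1+wF(s)\int_0^{1-s}F(s')\,ds'.$$
Let $\tau(w)$ be the power series defined by $\tau=we^\tau$. Direct substitution shows that $F(s)=e^{(1-s)\tau}$. By Lagrange inversion, the coefficient of $w^p$ in $e^{v\tau}$ is $v(v+p)^{p-1}/p!$. Hence
$$U_p(0)=\frac1{p!}\int_0^1v(v+p)^{p-1}\,dv=\frac{p^p}{(p+1)!}.$$
Stirling's formula gives $\Lambda(0)=\sqrt e$, and Theorem 1.3 applies. ∎

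The measure $\mu_0$ is the limit found by Basu, Bose, Ganguly and Hazra [2] for Wigner matrices whose entries on one side of the antidiagonal are zero. Its image under $x\mapsto x^2$ is the Dykema–Haagerup law [6]. Here the triangle is produced by the conditioning, and it appears when the indices are ordered by their number of prime factors.

In general, $\mu_c$ has variance $U_1(c)=\Phi(c/\sqrt2)$. As $\lambda$ decreases from $2$ to $1$, the conditional limit therefore moves continuously from $\gamma_{sc}$ to $\delta_0$, although the permitted norm stays above one.

For fixed $0<\lambda<1$, equation (1.2) with $\beta=1$ gives $\alpha=0.5422\ldots$ and $\kappa(0)=Q(\alpha)=0.1259\ldots$. The exponent thus jumps at $\lambda=1$ from $0.3862\ldots$ to $0.1259\ldots$. At $\lambda_n=(\log n)^{-\kappa_\infty/4}$ it reaches the multiplication table exponent $0.0860\ldots$.
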